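\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{gacs}{G\'acs's theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Poisson Threshold Network GARCH Model with Stable Regimes\\ and Two Stationary Laws on an Infinite Banded Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Pan (2024) study the Poisson threshold network GARCH model under a contraction condition that forces the slopes of the two regimes to differ by $O(1/r)$, where $r$ is the threshold. Their inference assumes weak dependence on a banded network. For a single series, stability of both regimes is enough for ergodicity. We show that it is not enough on an infinite banded network. We construct a connected, undirected, unweighted and periodic banded network on which, for every large $r$ and suitable parameters, both regimes are stable and their slopes differ by $O(r^{-1/2})$, yet there are two stationary laws. One stationary solution is not weakly dependent. At a fixed stability margin, the order $r^{-1/2}$ is the smallest possible. The example has a network coefficient close to one and very large constants. It combines G\'acs's non-ergodic automaton with a new simulation theorem: with a suitable banded network and suitable parameters, the model runs any given one-dimensional cellular automaton at an arbitrarily small error rate.
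\end{abstract}

{\small\noindent\textbf{Keywords}: Count time series, threshold GARCH, banded network, non-ergodicity, weak dependence, cellular automaton.

\noindent\textbf{MSC 2020 Subject Classification}: Primary 62M10, 60K35; Secondary 60G60, 68Q80.}

\section{Introduction}

Counts of accidents, infections or transactions are often recorded at many connected locations, and high counts may feed back differently from low ones. For such data, Pan and Pan (2024) proposed the Poisson threshold network GARCH model (PTNGARCH)
\begin{equation}\label{model}
\begin{aligned}
&y_{it}\mid\mathcal H_{t-1}\sim Poisson(\lambda_{it}),\\
&\lambda_{it}=\omega+\psi(y_{i,t-1})+\xi\sum_j w_{ij}y_{j,t-1}+\beta\lambda_{i,t-1},
\end{aligned}
\end{equation}
where $\psi(y)=\alpha^{(1)}y1_{\{y\ge r\}}+\alpha^{(2)}y1_{\{y<r\}}$. Their Theorem 1 gives a unique stationary solution on a finite network when
\begin{equation}\label{contraction}
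\max\{\alpha^{(1)},\alpha^{(2)},|\alpha^{(1)}r-\alpha^{(2)}(r-1)|\}+\xi+\beta<1.
\end{equation}
For inference with growing dimension, they also assume that the counts are weakly dependent (their Assumption 3.2(b)) and that $w_{ij}$ decays in $|i-j|$ (their Assumption 3.3).

Condition \eqref{contraction} implies $(r-1)|\alpha^{(1)}-\alpha^{(2)}|<2$, which leaves little room for the asymmetry that the model is meant to describe. The natural improvement would ask only that both regimes be stable:
\begin{equation}\label{stable}
\max\{\alpha^{(1)},\alpha^{(2)}\}+\xi+\beta<1.
\end{equation}
There are two reasons to expect this to suffice on the networks of Pan and Pan, whatever their size. First, the jump at the threshold is harmless for a single series (Wang et al., 2014; Doukhan and Neumann, 2019). Armillotta and Fokianos (2023) show the same for a related threshold model on a fixed network, and note the difficulty of letting the network grow. Second, the decay assumption makes the network one-dimensional, and the Poisson law gives every count positive probability. Noisy one-dimensional systems usually forget their past (see, for example, Gray, 1982).

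The classical exception is the automaton of G\'acs (1986, 2001), whose transition rule is designed for the purpose. Noisy automata have since been built into coupled maps (Gielis and MacKay, 2000) and driven oscillators (Machado et al., 2023), again by designing the local dynamics. Goles et al. (2016) compute with undirected majority networks, without noise and with an external update schedule. In \eqref{model} there is no rule or schedule to design. All nodes share five coefficients and one threshold, they update together, and only an undirected, unweighted graph can be chosen. This paper shows that the improvement to \eqref{stable} fails nevertheless. The contributions are the following.
\begin{enumerate}
\item We construct an infinite network satisfying the decay assumption on which \eqref{model} has two stationary laws, for all large $r$ and suitable parameters satisfying \eqref{stable}. To our knowledge, no such example has been given for a Poisson network autoregression.
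\item The asymmetry in the example is of order $r^{-1/2}$. A routine coupling gives uniqueness on every network below a multiple of $r^{-1/2}$ that depends on the stability margin. Hence restricting to one-dimensional networks does not improve this order.
\item We prove that \eqref{model} can simulate any one-dimensional cellular automaton, with a network and parameters that depend on the automaton and on the required accuracy.
\end{enumerate}

Section 2 states the results on stationarity and Section 3 the simulation theorem. Section 4 constructs the network and Section 5 concludes. The proofs are in the appendix.

\section{Model setting and stationarity with $N=\infty$}

A \emph{network} is a finite or countable undirected simple graph with degrees $1\le d_i<\infty$. Put $w_{ij}=1/d_i$ if $i$ and $j$ are adjacent, and $w_{ij}=0$ otherwise. Given the past $\mathcal H_{t-1}$, the counts $y_{it}$ are independent. The parameter $\theta=(\omega,\alpha^{(1)},\alpha^{(2)},\xi,\beta)'$ has non-negative entries and $\omega>0$. A \emph{stationary solution} is a strictly stationary process $(y_t,\lambda_t)$ satisfying \eqref{model} with $\sup_i\E\lambda_{it}<\infty$.

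A network with integer labels is \emph{banded} if $|i-j|$ is bounded over its edges. A network on $\bZ$ is \emph{periodic} if it is invariant under a non-zero translation.

\begin{remark}
The decay assumption of Pan and Pan is $w_{ij}\le C|i-j|^{-b}$, with a sufficiently large $b>1$. It is equivalent to bandedness. If the longest edge at $i$ has length $R$, then $d_i\le 2R$, and so $R^{b-1}\le 2C$. Conversely, a banded network satisfies it for every $b$.
\end{remark}

We first record what the usual Poisson coupling gives when the jump of $\psi$ is averaged over the conditional distribution. It serves as a benchmark.

\begin{theorem}\label{thm:unique}
On every network, \eqref{model} has a stationary solution, unique in law, if
\begin{equation}\label{averaged}
\max\{\alpha^{(1)},\alpha^{(2)}\}+\sqrt{r/(2\pi)}\,|\alpha^{(1)}-\alpha^{(2)}|+\xi+\beta<1.
\end{equation}
\end{theorem}

Let $d$ be a large odd integer, an absolute constant fixed in the appendix. Put
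\begin{equation}\label{constants}
\eps=\frac1{d+2},\qquad \mu=-\frac12-\Big(10^5+\frac12\Big)\eps,\qquad h=\frac12+\eps\mu .
\end{equation}
For $\kappa>0$, let $\Theta_r(\kappa)$ be the set of parameters whose entries are within $1/r$ of
\begin{equation}\label{theta}
\omega=\eps r-(1-h)\kappa\sqrt r,\quad \alpha^{(1)}=\eps,\quad \alpha^{(2)}=\eps+\frac{\kappa}{\sqrt r},\quad \xi=1-2\eps,\quad\beta=0.
\end{equation}
For large $r$ this set has non-empty interior, and on it the left side of \eqref{stable} is at most $1-\eps/2$. Our main result is the following.

\begin{theorem}\label{thm:main}
There are constants $\kappa,r_0$ and a connected, periodic, banded network on $\bZ$ such that the following holds for all $r\ge r_0$ and $\theta\in\Theta_r(\kappa)$. Write $g_t=1_{\{\max(y_{1t},y_{2t},y_{3t})\ge r\}}$.
\begin{itemize}
\item[(a)] There are two bounded deterministic initial states $(y_0,\lambda_0)$ such that, for all $t\ge1$, $\E g_t\le 2/5$ from the first and $\E g_t\ge3/5$ from the second.
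\item[(b)] There are two stationary solutions, with $\E g_t\le2/5$ and $\E g_t\ge3/5$ respectively. Both satisfy $\sup_i\E y_{it}^p<\infty$ for every $p$.
\item[(c)] Their equal mixture is a stationary solution with $\limsup_{s\to\infty}\mathrm{Cov}(g_0,g_s)\ge1/100$. In particular, it is not $\eta$-weakly dependent at any rate.
\end{itemize}
\end{theorem}

It follows that the factor $\sqrt{r/(2\pi)}$ in \eqref{averaged} cannot be replaced by any factor that is $o(\sqrt r)$, even for this one banded network.

\begin{remark}
In a banded network, dependence travels a bounded distance in each step. So (a) also holds for $t\le cN$, with some $c>0$, on finite sections of $N$ nodes centred at the origin. Under \eqref{averaged}, the initial state is instead forgotten at a geometric rate free of $N$. Theorem \ref{thm:main} makes no claim about the stationary solutions of the finite sections.
\end{remark}

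\section{Simulation of cellular automata}

Let $\mathbb S=\{0,1\}^B$. A rule $f:\mathbb S^3\to\mathbb S$ acts on configurations $\chi\in\mathbb S^{\bZ}$ by $f(\chi)(c)=f(\chi(c-1),\chi(c),\chi(c+1))$. Following G\'acs (2001, Section 2.5), a random sequence of configurations $(\Xi_n)_{n\ge0}$ is a \emph{$\gamma$-perturbation} of $f$ if, for all $n$ and all finite $S\subset\bZ$,
\begin{equation}\label{perturbation}
\prob\{\Xi_{n+1}(c)\ne f(\Xi_n)(c)\text{ for all }c\in S\mid \Xi_0,\dots,\Xi_n\}\le\gamma^{|S|}.
\end{equation}
Apart from textbook facts, we use only the following result.

\begin{gacs}[G\'acs, 2001, Theorem 2.5; see also G\'acs, 1986]
There are $B$, $f$, $\gamma>0$ and configurations $\chi_0,\chi_1$ with the following property. For $a\in\{0,1\}$, every $\gamma$-perturbation of $f$ with $\Xi_0=\chi_a$, and all $n$ and $c$, the first bit of $\Xi_n(c)$ equals $a$ with probability at least $2/3$.
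\end{gacs}

\begin{theorem}\label{thm:sim}
For every $B$, every rule $f$ and every $\gamma\in(0,1)$, there are constants $\kappa,r_0$, an integer $P$, and a connected, periodic, banded network on $\bZ$ with $B$ marked triples of nodes for each $c\in\bZ$, such that the following holds. Let $X_t(c)\in\mathbb S$ record which triples of $c$ contain a node with $y_{it}\ge r$. For all $r\ge r_0$, $\theta\in\Theta_r(\kappa)$ and $\chi\in\mathbb S^\bZ$, there is a bounded deterministic initial state such that, for each $o\in\{0,\dots,P-1\}$, the model can be coupled with a $\gamma$-perturbation $\Xi$ of $f$ satisfying $\Xi_0=\chi$ and
$$\prob\{X_{nP-o}(c)\ne\Xi_n(c)\}\le\gamma\qquad(n\ge1,\ c\in\bZ).$$
\end{theorem}

\section{Construction of the network}

Node $i$ \emph{fires} at time $t$ if $y_{it}\ge r$, and is \emph{silent} otherwise. Let $s_{it}$ be the indicator of firing. We first build a graph of \emph{logic nodes}, each with an integer \emph{level} $\tau_i$. Let $\cN_i$ consist of $i$ and its logic neighbours. These nodes are meant to obey the rule
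\begin{equation}\label{rule}
s_{it}=1\quad\Longleftrightarrow\quad s_{i,t-1}=0\ \text{ and }\ \sum_{j\in\cN_i}s_{j,t-2}<\tau_i .
\end{equation}
The idea is that, as $\alpha^{(1)}<\alpha^{(2)}$, firing lowers a node's own next count, and lowers its neighbours' counts one step after that. We say that $i$ is \emph{blocked} at $t$ if the sum in \eqref{rule} reaches $\tau_i$. To \emph{join} two sets means to add all edges between them. The construction uses a large integer $k$ and $\sigma=1/\kappa$.

\subsection{Gates}

Edges have no direction, so we direct signals with a three-phase clock, as in parametron circuits (Goto, 1959). Each gate has its own clock, and different clocks need not agree.

The \emph{clock} contains cliques $C_0,C_1,C_2$, where $C_j$ has $10^{5-j}$ nodes of level $|C_j|/2$. It also contains edgeless sets $Q_1,Q_2$, where $Q_j$ has $|C_j|$ nodes of level 1, and one node $p$ of level $10^5$. For $j=1,2$, the sets $C_{j-1},C_j,Q_j$ are pairwise joined, and $p$ is joined to $Q_j$.

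A \emph{chain} is a sequence of layers in which consecutive layers are joined. Each layer is \emph{early} ($\mathsf E$) or \emph{late} ($\mathsf L$), in one of the patterns
$$\mathsf{EEEEEEE}\qquad\text{or}\qquad\mathsf{EELELE}.$$
The first and last layers are single nodes, and the others are edgeless sets of ten nodes. The first layer has level $\tau\in\{1,2,3\}$, the second has level 1, and all others have level 10. Each layer has a \emph{phase} $\phi$ modulo 3. The next layer has phase $\phi+2$ after an early layer, and phase $\phi$ after a late one. A layer of phase $\phi$ is joined to $C_\phi$, and an early one also to $C_{\phi-1}$.

A \emph{gate} consists of one clock and three chains with the same pattern and the same $\tau$, whose first layers have phases 0, 1 and 2. Its \emph{signal} is 1 when one of its three last-layer nodes fires, and 0 otherwise. A \emph{wire} from $g'$ to $g$ joins the last-layer nodes of $g'$ to the first-layer nodes of $g$. Each gate has at most three incoming and three outgoing wires. If $\Sigma$ is the sum of the incoming signals, the two patterns will compute $1_{\{\Sigma<\tau\}}$ and $1_{\{\Sigma\ge\tau\}}$, both with delay 14. This provides identity, NOT, AND, OR and majority gates.

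\subsection{Delay lines and cells}

The delay lines use the majority restoration of von Neumann (1956). Let $\mathcal D_0$ be one identity gate. The line $\mathcal D_{l+1}$ consists of an identity gate, three parallel branches fed by it, and a majority gate fed by the branches. Each branch is two copies of $\mathcal D_l$ in series. The depths satisfy $L_{l+1}=2L_l+2$, and $\mathcal D_l$ has at most $8^l\le L_l^3$ gates. We use the first line whose depth $L$ is at least $e^{200k/\sigma^2}$.

Fix a connected circuit of gates that computes $f$. By inserting identity gates, arrange that each input is read by one gate, that each wire joins consecutive depths, and that the outputs are $B$ identity gates at the final depth $L_f$. These last gates are the \emph{registers}.

\emph{Cell} $c$ consists of a copy of this circuit and $3B$ delay lines, which lead from the registers of cells $c-1,c,c+1$ to its inputs. The marked triples are the last-layer nodes of the registers. A signal crosses a cell in time $P=14(L+L_f)$. For small $\sigma$,
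\begin{equation}\label{P}
e^{200k/\sigma^2}\le P\le15L\le e^{201k/\sigma^2}.
\end{equation}

\subsection{Reservoirs}

The model has no node-specific parameters, so the levels must be encoded in the graph. At this stage $|\cN_i|\le2\cdot10^5$ for all $i$. Attach leaves to each node until
\begin{equation}\label{padding}
|\cN_i|=2(\tau_i+10^5).
\end{equation}
The leaves count as logic nodes of the same gate. They have level $1-10^5$, so they satisfy \eqref{padding} and never fire under \eqref{rule}.

Finally, give each logic node $i$ its own complete bipartite graph $K_{k,k}$, called its \emph{reservoir}. Connect $i$ to $(d+1-|\cN_i|)/2$ nodes on each side. Every logic node now has degree $d$. Numbering the nodes cell by cell gives a connected, periodic, banded network.

\begin{remark}
Without noise, nodes that start equal stay equal on every network, so no wiring can repair itself from all states. The reservoirs use the Poisson noise to leave such states. Their two sides then oscillate in antiphase and supply a constant input. This repair is far slower than the occurrence of errors in a gate, which is why the delay lines are needed.
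\end{remark}

\section{Conclusion}

On infinite networks, the asymmetry allowed by Pan and Pan's contraction condition can be raised from order $1/r$ to order $r^{-1/2}$. At a fixed stability margin it cannot in general be raised further, even under their decay assumption. Our example is built for the purpose: it has $\alpha^{(2)}>\alpha^{(1)}$, $\xi$ close to one, $\beta$ close to zero, and very large constants. It does not contradict their theorems, which assume contraction. We leave open what happens on simple banded networks such as the path, and whether the stationary solutions on finite banded networks are weakly dependent uniformly in $N$ under \eqref{stable}.

\appendix
\section{Proofs of theoretical results}

\begin{lemma}\label{lem:KB}
Assume \eqref{stable} and take a bounded initial state. The averages of the laws of $\lambda_1,\dots,\lambda_T$ are tight in the product topology. Each limit point is the law of $\lambda_t$ in a stationary solution with $\sup_i\E y_{it}^p<\infty$ for all $p$.
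\end{lemma}

\begin{proof}
Poisson moment bounds give $\|y_{it}-\lambda_{it}\|_p\le C_p(1+\|\lambda_{it}\|_p^{1/2})$. If $\rho$ is the left side of \eqref{stable}, then $m_t=\sup_i\|\lambda_{it}\|_p$ satisfies $m_{t+1}\le\omega+\rho m_t+C_p(1+m_t^{1/2})$. Hence $m_t$ is bounded, which gives tightness. The Markov chain $\lambda_t$ is Feller, because degrees are finite and the Poisson law is continuous in its mean. By the Krylov--Bogolyubov argument, limit points are invariant. They inherit the moment bounds by Fatou's lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

Existence follows from Lemma \ref{lem:KB}. We have
$$|\psi(y+1)-\psi(y)|\le\max\{\alpha^{(1)},\alpha^{(2)}\}+(r-1)|\alpha^{(1)}-\alpha^{(2)}|1_{\{y=r-1\}}.$$
Let $\Pi$ be a unit Poisson process. Stirling's formula gives $(r-1)\prob\{\Pi(u)=r-1\}\le\sqrt{r/(2\pi)}$ for all $u$. For $\lambda'\le\lambda$,
$$\E|\psi(\Pi(\lambda))-\psi(\Pi(\lambda'))|\le\int_{\lambda'}^\lambda\E|\psi(\Pi(u)+1)-\psi(\Pi(u))|\,du .$$
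Drive two solutions by the same Poisson processes. Then each step multiplies $\sup_i\E|\lambda_{it}-\lambda'_{it}|$ by at most the left side of \eqref{averaged}. Hence two stationary laws coincide. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Apply Theorem \ref{thm:sim} to G\'acs's rule, with $\gamma$ reduced if necessary so that $\gamma\le1/15$. Number the nodes so that $\{1,2,3\}$ is the first marked triple of cell 0. Every $t\ge1$ has the form $nP-o$ with $n\ge1$. From the initial state belonging to $\chi_a$, we therefore have $\prob\{g_t=a\}\ge2/3-1/15=3/5$. This is (a).

Since $\E(g_t\mid\lambda_t)$ is a bounded continuous function of $\lambda_t$, Lemma \ref{lem:KB} gives (b).

Under the mixture, conditioning on the component shows that $\mathrm{Var}(T^{-1}\sum_{t=1}^T g_t)\ge1/100$ for all $T$. This gives the covariance bound in (c). As $g_t$ is a bounded Lipschitz function of three counts, $\eta$-weak dependence would force these covariances to tend to zero. \qed

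\subsection{Proof of Theorem \ref{thm:sim}}

We choose $\eps$ small, then $k$ large, then $\sigma$ small, and finally $r$ large. Only the last two choices depend on $f$ and $\gamma$. Constants in $O(\cdot)$ are absolute. A term $o(1)$ tends to zero as $k\to\infty$ with $\eps$ fixed, uniformly in everything else.

Claims \ref{cl:gate} and \ref{cl:witness} analyse the circuit under \eqref{rule}. Claims \ref{cl:res} and \ref{cl:rule} show when the model obeys \eqref{rule}. Claims \ref{cl:rank} and \ref{cl:step} control the noise, and a coupling then gives \eqref{perturbation}.

\begin{claim}\label{cl:gate}
Suppose that \eqref{rule} holds during $[t-100,t]$ at all logic nodes of a gate and of the gates wired into it. Let $\Sigma$ be the sum of the incoming signals at time $t-14$. Then the signal at time $t$ is $1_{\{\Sigma<\tau\}}$ for the pattern $\mathsf{EEEEEEE}$, and $1_{\{\Sigma\ge\tau\}}$ for $\mathsf{EELELE}$.
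\end{claim}

\begin{proof}
The leaves are silent and can be ignored after two steps. Call a neighbour of $C_j$ a \emph{load} if it lies in $C_{j+1}$, in $Q_{j+1}$ or in a chain. There are at most $|C_j|/5+156<|C_j|/2$ loads, so loads alone cannot block $C_j$.

All nodes of $C_0$ see the same sum in \eqref{rule}. At each time, therefore, either none of them fires, or exactly those that were silent one step earlier fire. In the second case at least half of $C_0$ fires at one of these two times, which blocks $C_0$ two steps later. So the whole clique is soon silent at some time, and from then on its nodes move together. It then fires exactly when it fired at neither of the two preceding times. It thus has period 3, and we measure time modulo 3 so that it fires at times $\equiv0$.

Now $C_1$ and $Q_1$ are blocked at times $\equiv2$. The node $p$ is never blocked, so it fires at every second step. Take $u\equiv0$ such that $p$ fires at $u-2$. Then $Q_1$ is blocked at $u$. It fires at $u+1$, because $C_0,C_1,Q_1$ and $p$ are silent at $u-1$. This blocks $C_1$ at $u+3$. Whenever $C_1$ is silent at a time $\equiv0$, all of it fires at the next time, since only its loads can fire at times $\equiv2$. That firing blocks it at the next time $\equiv0$. Hence $C_1$ fires exactly at times $\equiv1$ from then on. The same argument shows that $C_2$ comes to fire exactly at times $\equiv2$. All this takes fewer than 50 steps.

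After that, a layer of phase $\phi$ is blocked at times $\equiv\phi+2$, and an early one also at times $\equiv\phi+1$. In particular, at most one last-layer node of a gate fires at a time. Consider a layer of phase $\phi$ at a time $u\equiv\phi$. It was silent at $u-1$. Its clock neighbours and the next layer were silent at $u-2$. So the first layer fires at $u$ exactly when the incoming signals at $u-2$ sum to less than $\tau$. Any other layer fires at $u$ exactly when the preceding layer was silent at $u-2$. Indeed, the only further contributions to the sum in \eqref{rule} are a late node's own firing and, for the last layer, at most nine nodes of other gates. Both are below the level 10.

A late layer is not blocked at $u+1$, since it and all its neighbours are silent at $u-1$. So it fires at $u+1$ exactly when the preceding layer fired at $u-2$. Thus an early layer negates with delay 2, and a late layer copies with delay 3. Both patterns have total delay 14, and they have seven and four early layers respectively.
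\end{proof}

Fix $o$ and put $t_n=nP-o$. At \emph{step} $n$, a gate of depth $l$ within its cell is \emph{evaluated} at time $t_{n-1}+14l$. It is \emph{correct} if the conclusion of Claim \ref{cl:gate} holds at that time.

\begin{claim}\label{cl:witness}
Each cell has a family of non-empty sets of gates, called witness sets, with two properties. If $X_{t_n}(c)\ne f(X_{t_{n-1}})(c)$, then some witness set of cell $c$ has no gate that is correct at step $n$. Moreover, $\sum_S z^{|S|}\le C_fz$ for $0\le z\le1/108$, where $S$ runs over the family and $C_f$ depends only on $f$.
\end{claim}

\begin{proof}
For $\mathcal D_0$, take its single gate. For $\mathcal D_{l+1}$, take its first gate, its last gate, and every union of two witness sets of copies of $\mathcal D_l$ in different branches. By induction, a line that changes its bit has a witness set with no correct gate. The sums satisfy $W_0=z$ and $W_{l+1}=2z+3(2W_l)^2$, so $W_l\le3z$. For a cell, take the witness sets of its $3B$ lines and each single gate of its circuit.
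\end{proof}

\paragraph{Normalisation.}
Put $J=\kappa\sqrt r$, $x_{it}=(y_{it}-r)/J$, $\ell_{it}=(\lambda_{it}-r)/J$ and $G_t=\sup_i\max(|x_{it}|,|\ell_{it}|)$. Then $s_{it}=1_{\{x_{it}\ge0\}}$. Define
$$\Psi_i(x)=h+\eps x_i+(1-2\eps)\sum_jw_{ij}x_j-1_{\{x_i\ge0\}}.$$
At the parameter \eqref{theta}, substitution in \eqref{model} gives $\ell_{it}=\Psi_i(x_{t-1})+\kappa r^{-1/2}\min(x_{i,t-1},0)$. Hence, on all of $\Theta_r(\kappa)$,
\begin{equation}\label{skeleton}
|\ell_{it}-\Psi_i(x_{t-1})|\le C_\kappa r^{-1/2}(1+G_{t-1}),\qquad|\Psi_i(x)|\le1+(1-\eps)\sup_j|x_j|.
\end{equation}

\paragraph{The initial state.}
We produce it from an artificial past. Let $A^*=1/(6\eps)$. At time $-3P$, give the logic nodes the value 0, and give the two sides of each reservoir the values $\mu\pm A^*$. Up to time 0, run
\begin{equation}\label{recursion}
x_{it}=\Psi_i(x_{t-1})+F_{it}+e_{it}
\end{equation}
with $e_{it}=0$. Here $F_{it}=0$, except at the first-layer nodes of registers at times $t\le-12$. There $F_{it}=-\eps$ if the corresponding bit of $\chi$ is 1, and $F_{it}=9\eps$ if it is 0. By \eqref{skeleton}, $|x_{it}|\le2/\eps$ throughout.

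Set $y_{i0}=\lambda_{i0}=r+\lfloor Jx_{i0}\rfloor$, and absorb the rounding into $e_{i0}$. This state does not depend on $o$. For $t\ge1$, let \eqref{recursion} define $e_{it}$. For $t\le0$, read $s_{it}$ and $X_t$ from the signs of $x_{it}$.

\paragraph{The noise.}
Call $(t_{n-1},t_n]$ \emph{slab} $n$, for $n\ge0$. Cut each slab, and also $(-3P,t_{-1}]$, into \emph{blocks} of lengths between $k$ and $2k$. For a given reservoir and block, count time from the instant 0 just before the block. Let $U_0$ be the side with the larger mean at that instant, with ties broken by a fixed rule, and let $V_0$ be the other side. Put $U_t=V_{t-1}$ and $V_t=U_{t-1}$ within the block.

At positive times, generate $y_{it}$ as the $\Phi(Z_{it})$-quantile of $Poisson(\lambda_{it})$, where $\Phi$ is the standard normal distribution function. The $Z_{it}$ are drawn from an array of independent standard normal variables. For reservoir nodes, the array is indexed by the label $U$ or $V$ and the position within the side. The labels depend only on the past, so this generates \eqref{model}. At times up to 0, put $Z_{it}=0$.

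The part of the array belonging to cell $c$ and slab $n$ is the \emph{seed} $(c,n)$. Seeds are independent, and any choice of their values determines a path of the system.

Let $\|\cdot\|$ be the root mean square over the $2k$ nodes of a reservoir. For a given logic node, a block is
\begin{itemize}
\item \emph{calm} if $|\sigma Z|\le1/k$ throughout, at the node and in its reservoir;
\item a \emph{kick} if, in the reservoir, $\sigma Z$ is within $1/k$ of $10$ on $U_1$ and of $-10$ on $V_1$ at the first time, and within $1/k$ of 0 afterwards;
\item \emph{moderate} if $\sum_t\|\sigma Z_t\|^2\le400$.
\end{itemize}
Calm blocks and kicks are moderate. A time interval is \emph{regular} if, at all nodes, $|e_{it}-\sigma Z_{it}|\le k^{-1/3}$ during it, and $|x_{it}|\le k^{2/3}$ during it and at the preceding instant.

Write the means of $x$ over $U_t$ and $V_t$ as $M_t+A_t$ and $M_t-A_t$. Let $\Delta_t$ be the vector of deviations from these side means. The reservoir is \emph{locked} if
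$$\big||A_t|-A^*\big|\le A^*/10,\qquad|M_t-\mu|\le A^*/10,\qquad\|\Delta_t\|\le30.$$

\begin{claim}\label{cl:res}
Within a regular interval, the following statements hold.
\begin{itemize}
\item[(a)] After a calm block followed by a kick, the reservoir is locked.
\item[(b)] If it is locked before a moderate block, it is locked after it.
\item[(c)] If it is locked before two calm blocks, then from the end of the first to the end of the second, its nodes equal $\mu+A^*+o(1)$ on one side and $\mu-A^*+o(1)$ on the other.
\end{itemize}
\end{claim}

\begin{proof}
An edge to the logic node changes the neighbour average of a reservoir node by at most $2k^{-1/3}$. So \eqref{recursion} holds as on an isolated $K_{k,k}$, with noise $\zeta_{jt}=\sigma Z_{jt}+o(1)$. Let $S^U_t$ and $S^V_t$ be the fractions of $U_t$ and $V_t$ that fire at $t$. Let $\zeta^U_t,\zeta^V_t$ be the side means of $\zeta_t$, and let a circle denote subtraction of side means. Averaging gives
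\begin{equation}\label{means}
\begin{aligned}
M_t-\mu&=(1-\eps)(M_{t-1}-\mu)+\tfrac12(1-S^U_{t-1}-S^V_{t-1})+\tfrac12(\zeta^U_t+\zeta^V_t),\\
A_t-A^*&=(1-3\eps)(A_{t-1}-A^*)+\tfrac12(S^U_{t-1}-S^V_{t-1}-1)+\tfrac12(\zeta^U_t-\zeta^V_t),\\
\Delta_t&=\eps\Delta_{t-1}-s^\circ_{t-1}+\zeta^\circ_t .
\end{aligned}
\end{equation}

(a) By the third equation, $\max_j|\Delta_{jt}|\le2$ in the second half of a calm block. In that half, if $M_t-\mu>3$, one whole side fires, because $|\mu|\le1$. If $M_t-\mu<-3$, one whole side is silent. In either case the middle term of the first equation is zero or points towards $\mu$, and its size is always at most $1/2$. Thus
$$|M_{t+1}-\mu|\le\max\{4,\ (1-\eps)|M_t-\mu|+o(1)\},$$
and $|M_t-\mu|\le4$ at the end of the block.

The values $\pm10$ in a kick cancel in the first and third equations, so both bounds persist through the kick. Since $A_0\ge0$, we get $A_1\ge9$. Whenever $A_t\ge9$, we have $S^U_t=1$ and $S^V_t=0$, and hence $A_{t+1}\ge9(1-3\eps)+1/2-o(1)\ge9$. So the middle terms in \eqref{means} vanish for the rest of the block. At its end, $M_t-\mu$, $A_t-A^*$ and $\Delta_t$ are all $o(1)$.

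(b) Since $\|\zeta_t\|\le21$ and $\|s_t^\circ\|\le1/2$, the bound $\|\Delta_t\|\le30$ persists. Let $b_t=\max(|M_t-\mu|,|A_t-A^*|)$. While $b_t\le A^*/5$, the mean over $U_t$ is at least $A^*/2$ and the mean over $V_t$ is at most $-A^*/2$. Chebyshev's inequality then gives $1-S^U_t+S^V_t=O(\eps^2)$. By \eqref{means} and the Cauchy--Schwarz inequality,
$$b_t\le(1-\eps)^tA^*/10+20\eps^{-1/2}+O(\eps)+o(1)$$
up to and including any first time at which $b_t>A^*/5$. For small $\eps$ the right side is below $A^*/5$, so there is no such time. For $t\ge k$ the right side is below $A^*/10$.

(c) The proof of (b) keeps the side means beyond $\pm A^*/2$. From the middle of the first block on, $\max_j|\Delta_{jt}|\le2$. So $S^U_t=1$ and $S^V_t=0$ from then on, and \eqref{means} reduces to three linear contractions with inputs $o(1)$.
\end{proof}

A slab is \emph{sound} for a logic node if all its blocks are moderate and, when $n\ge2$, its first half contains a calm block followed by a kick. Distances between gates are measured along wires, ignoring direction. A gate evaluated at time $t$ in step $n$ has the following \emph{requirements}, for each logic node in a gate within distance $k+1$ of it:
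\begin{itemize}
\item slabs $n-1$ and $n$ are each sound for that node;
\item each block meeting $[t-4k,t]$ is calm for that node.
\end{itemize}

\begin{claim}\label{cl:rule}
We have $X_{t_0}=\chi$. If $n\ge1$ and slabs $n-1$ and $n$ are regular, then every gate whose requirements hold at step $n$ is correct at that step.
\end{claim}

\begin{proof}
The artificial past is regular and calm, and its reservoirs start locked. Together with soundness and Claim \ref{cl:res}(a),(b), this shows that the reservoirs concerned are locked at all block ends in slab $n$ and in the second half of slab $n-1$. Claim \ref{cl:res}(c) then applies throughout $[t-k-101,t]$.

A logic node $i$ has equally many neighbours on the two sides of its reservoir, so their average is $\mu+o(1)$. Each neighbour of $i$ has coefficient $(1-2\eps)/d=\eps$ in $\Psi_i$. By \eqref{constants} and \eqref{padding},
$$h+\eps(d+1-|\cN_i|)\mu=\tfrac12+(1-\eps|\cN_i|)\mu=\eps(\tau_i-\tfrac12)+O(\eps^2).$$
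Hence, for the logic nodes concerned and $t-k-100\le u\le t$,
\begin{equation}\label{logic}
x_{iu}=\eps(\tau_{iu}-\tfrac12)+\eps\sum_{j\in\cN_i}x_{j,u-1}-s_{i,u-1}+\delta_{iu},\qquad|\delta_{iu}|\le\eps/4,
\end{equation}
where $\tau_{iu}=\tau_i+F_{iu}/\eps$ is an integer.

Now let $i$ lie in the gate or in a gate wired into it, and let $u\in[t-100,t]$. The levels and the sizes $|\cN_j|$ are $O(1)$. So \eqref{logic} bounds each $|x_{jv}|$ by $2+\frac12\max_{j'\in\cN_j}|x_{j',v-1}|$. Iterating $k-2$ times gives $|x_{j,u-2}|\le4+2^{2-k}k^{2/3}\le5$ for logic nodes $j$ within distance 2 of $i$. Then \eqref{logic} gives $x_{j,u-1}=-s_{j,u-2}+O(\eps)$ for $j\in\cN_i$, and therefore
$$x_{iu}=-s_{i,u-1}+\eps\Big(\tau_{iu}-\frac12-\sum_{j\in\cN_i}s_{j,u-2}\Big)+\delta_{iu}+O(\eps^2).$$
The bracket is $O(1)$ and has size at least $1/2$. This proves \eqref{rule} with levels $\tau_{iu}$.

The altered levels are 0 or 10 and occur only in first layers. These layers are still blocked by the clock, so the proof of Claim \ref{cl:gate} applies, with $\tau$ replaced by the level at time $t-12$. A register is evaluated at $t_n\ge1$, for which that level is unaltered. Hence the gate is correct.

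The same argument applies to a register at time $t_0\le0$. Its level at $t_0-12$ is 0 or 10, so its signal is 1 or 0, as prescribed by $\chi$.
\end{proof}

Each requirement concerns one logic node and one slab, and so depends on a single seed. A seed \emph{spoils} a gate at step $n$ if one of that gate's requirements depending on the seed fails. Since $L>k+1$, gates of cell $c$ can be spoiled at step $n$ only by the ten seeds $(c',n')$ with $|c'-c|\le2$ and $n'\in\{n-1,n\}$.

Call a seed \emph{harmful} if, at some step, it spoils at least one tenth of the gates of some witness set. Seeds of slab 0 spoil nothing. For $n\ge1$, the \emph{rank} of a seed is the least integer $j\ge0$ such that all its variables satisfy
$$\sigma^2(Z^2+2)\le(j+1)k^{6/5},$$
except that a harmful seed is given rank at least 1.

\begin{claim}\label{cl:rank}
Let $q>0$. If $\sigma$ is small enough, then the rank $R$ of every seed satisfies $\prob\{R\ge j\}\le q^j$ for all $j\ge1$.
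\end{claim}

\begin{proof}
Let $\sigma\to0$ with $k$ fixed. A block is calm with probability tending to one. Two consecutive blocks at positive times are a calm block and a kick with probability at least $\frac12e^{-100k/\sigma^2}$. A block fails to be moderate only if a $\chi^2$ variable with at most $4k^2$ degrees of freedom exceeds $800k/\sigma^2$. This has probability at most $e^{-300k/\sigma^2}$. By \eqref{P} and the independence of blocks, a slab is sound with probability tending to one.

The number of requirements of a gate is bounded independently of $\sigma$. So a given seed spoils a given gate at a given step with probability tending to zero, uniformly. Gates at distance more than $2k+2$ have requirements on disjoint variables. Any set $S$ of gates contains at least $|S|/7^{2k+2}$ that are pairwise this far apart. Hence the seed spoils all of $S$ at that step with probability at most $q_1^{|S|}$, where $q_1\to0$. By Claim \ref{cl:witness}, the seed is harmful with probability at most
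$$10\sum_S2^{|S|}q_1^{|S|/10}\le20C_fq_1^{1/10}\to0.$$

A seed has at most $CP^4\le e^{805k/\sigma^2}$ variables, where $C$ does not depend on $\sigma$. The probability that one of them has $\sigma^2(Z^2+2)>jk^{6/5}$ is at most $2\exp\{1+(805k-jk^{6/5}/2)/\sigma^2\}$. If $k^{1/5}\ge4000$ and $\sigma$ is small, this is at most $q^j/2$ for all $j\ge1$.
\end{proof}

\begin{claim}\label{cl:step}
Let $r$ be large and $m\ge0$. For any values of the seeds such that each seed $(c,n)$, $n\ge1$, has rank at most $(m-n)_+$, we have $X_{t_{m+1}}=f(X_{t_m})$.
\end{claim}

\begin{proof}
Put $E=Z_{it}^2+2$, so that $e^{-E}\le\Phi(-|Z_{it}|)$. Bernstein's inequality for the Poisson law gives $|y_{it}-\lambda_{it}|\le\sqrt{2\lambda_{it}E}+E$. Since $\lambda_{it}\le r+J|\ell_{it}|$,
$$|x_{it}-\ell_{it}|\le\sigma\sqrt{2E}+\frac\eps4|\ell_{it}|+\frac{3E}{\eps J}.$$
Combine this with \eqref{skeleton}. For large $r$ and every positive $t$ in slab $n$,
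$$G_t\le(1-\eps/2)G_{t-1}+4\{1+(m-n)_+\}k^{3/5}.$$
For positive $t\ge t_{m-1}$, it follows that
$$G_t\le G_0+4k^{3/5}\sum_{a\ge0}(a+2)(1-\eps/2)^a\le k^{2/3}.$$

At positive times in slabs $m$ and $m+1$, we thus have $|\lambda_{it}-r|\le\kappa k^{2/3}\sqrt r$ and $|Z_{it}|\le k^{3/5}/\sigma$. By the central limit theorem for Poisson quantiles, $x_{it}-\ell_{it}-\sigma Z_{it}\to0$ uniformly on this range as $r\to\infty$. With \eqref{skeleton}, this shows that both slabs are regular once $r$ exceeds a bound that is free of $m$, $o$ and $\chi$.

No seed of these two slabs is harmful. So each of the ten relevant seeds spoils less than one tenth of any witness set at step $m+1$. Every witness set therefore contains an unspoiled gate, which is correct by Claim \ref{cl:rule}. Claim \ref{cl:witness} finishes the proof.
\end{proof}

\paragraph{The coupling.}
A very large count causes errors for many steps, so future errors of $X$ may be predictable, which \eqref{perturbation} forbids. We therefore let $\Xi$ ignore an exceptional seed until its direct effects have ended.

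For each seed $(c,n)$ with $n\ge1$, let $R$ be its rank. For each $j\ge0$ with $\prob\{R=j\}>0$, take a copy of the seed conditioned on $R=j$. For each $j\ge0$, take a Bernoulli variable $I^j_{cn}$ with mean $\prob\{R=j\mid R\le j\}$. Choose all these objects independently. Then $I^0_{cn}=1$, and Claim \ref{cl:rank} with $q\le1/2$ gives $\E I^j_{cn}\le2q^j$. By a telescoping product, the largest $j$ with $I^j_{cn}=1$ has the law of $R$. Using the copy with this index for each seed therefore generates the model.

For $m\ge0$, define a second system by using instead the largest $j\le(m-n)_+$ with $I^j_{cn}=1$. Let $X^{[m]}$ be its record of marked triples, and put
$$\Xi_m=X^{[m]}_{t_m}.$$
Then $\Xi_0=\chi$, and $X^{[m]}_{t_{m+1}}=f(\Xi_m)$ by Claim \ref{cl:step}.

A change in a seed spreads by at most one wire per time step. The registers of cell $c'$ are at distance at least $(|c-c'|-1)L$ from cell $c$, and $P\le15L$. So, for $j\ge1$, changing seed $(c,n)$ can affect $X_t(c')$ at a time $t\le t_{n+j}$ only if $|c'-c|\le15(j+1)+1\le31j$.

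Systems $m$ and $m+1$ differ only in the seeds $(c,m+1-j)$ with $j\ge1$ and $I^j_{c,m+1-j}=1$. Hence the cells at which $\Xi_{m+1}\ne f(\Xi_m)$ are covered by the corresponding intervals $K^j_c=[c-31j,c+31j]$, each with at most $63j$ cells. These Bernoulli variables are independent of $\Xi_0,\dots,\Xi_m$, which do not use them.

Let $z=2/\gamma$ and let $S\subset\bZ$ be finite. By Markov's inequality, the conditional probability that the intervals cover $S$ is at most
$$z^{-|S|}\prod_{c,j}\E z^{I^j_{c,m+1-j}|S\cap K^j_c|}\le z^{-|S|}\exp\Big\{|S|\sum_{j\ge1}126\,j\,q^jz^{63j}\Big\}\le\gamma^{|S|},$$
provided $q$ is small. Thus $\Xi$ is a $\gamma$-perturbation of $f$.

Finally, $X_{t_m}(c')\ne\Xi_m(c')$ requires $I^j_{cn}=1$ for some $j\ge1$, $m-j<n\le m$ and $|c-c'|\le31j$. This has probability at most $\sum_{j\ge1}126j^2q^j\le\gamma$ for small $q$. Theorem \ref{thm:sim} is proved. \qed

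\begin{thebibliography}{99}\small

\bibitem{AF} Armillotta, M. and Fokianos, K. (2023). Nonlinear network autoregression. \emph{Ann. Statist.} 51, 2526--2552.

\bibitem{DN} Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.

\bibitem{G86} G\'acs, P. (1986). Reliable computation with cellular automata. \emph{J. Comput. System Sci.} 32, 15--78.

\bibitem{G01} G\'acs, P. (2001). Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103, 45--267. Numbering follows the original preprint, arXiv:math/0003117.

\bibitem{GM} Gielis, G. and MacKay, R. S. (2000). Coupled map lattices with phase transition. \emph{Nonlinearity} 13, 867--888.

\bibitem{GMST} Goles, E., Montealegre, P., Salo, V. and T\"orm\"a, I. (2016). PSPACE-completeness of majority automata networks. \emph{Theoret. Comput. Sci.} 609, 118--128.

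\bibitem{Goto} Goto, E. (1959). The parametron, a digital computing element which utilizes parametric oscillation. \emph{Proc. IRE} 47, 1304--1316.

\bibitem{Gray} Gray, L. F. (1982). The positive rates problem for attractive nearest neighbor spin systems on $\bZ$. \emph{Z. Wahrsch. Verw. Gebiete} 61, 389--404.

\bibitem{MZYZ} Machado, F., Zhuang, Q., Yao, N. Y. and Zaletel, M. P. (2023). Absolutely stable time crystals at finite temperature. \emph{Phys. Rev. Lett.} 131, 180402.

\bibitem{PP} Pan, Y. and Pan, J. (2024). Modelling volatility of spatio-temporal integer-valued data with network structure and asymmetry. arXiv:2409.01521.

\bibitem{vN} von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 43--98. Princeton University Press.

\bibitem{W} Wang, C., Liu, H., Yao, J.-F., Davis, R. A. and Li, W. K. (2014). Self-excited threshold Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 109, 777--787.

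\end{thebibliography}

\end{document}
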